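# Worst-Case Equilibria Have Small Basins: Instability and the Price of Anarchy at a Given Radius of Attraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Piliouras, Gemp, Liu and Marris showed that in two classical affine congestion games with Price of Anarchy (PoA) 5/2, the worst equilibrium is an unstable strict saddle of the potential. We prove this for every congestion game that attains the PoA of polynomial latencies, in every degree. In affine games the worst equilibrium attracts no interior trajectory of replicator dynamics or small-step multiplicative weights. For general latency classes, both the saddle property and instability can fail.

We then drop the assumption of exact tightness and ask how inefficient an equilibrium can be if its basin has radius $r$. For affine games we find the exact answer for every $r$. It falls from $5/2$ to the Price of Stability $1+1/\sqrt3$, which it reaches at $r=(3-\sqrt3)/2$. For degree $d$ we find the exact answer for small $r$, and show that any fixed $r\in(0,1)$ lowers the worst case from $d^{d-o(d)}$ to $d^{d/2+o(d)}$. The upper bounds hold for every dynamic that does not increase the potential, and replicator dynamics matches them.

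## 1. Introduction

A PoA bound is set by the worst equilibrium, whether or not learning can find that equilibrium. Piliouras, Gemp, Liu and Marris [PGLM26, Theorem 1] examined the equilibria that make the bound tight. They showed that these are strict saddles, have null basins under gradient flows with a nondegenerate metric, and are unstable whenever the potential is a strict Lyapunov function. Their proof computes the Hessians of two affine games, with three and four players [CK05a, AAE05]. They expect the same behavior from tight constructions for other latencies. Hill, Collins and Brown [HCB26] have since proved a general first-order statement: in a tight game, each player is indifferent between its equilibrium and optimal strategies.

Indifference does not imply instability. Moreover, a statement about exactly tight games says nothing about a strict equilibrium that is almost as bad. We address both issues.

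**Our Contributions.**

**The Instability of Every Worst-Case Equilibrium (Theorems 1, 2):** We extend all three conclusions of [PGLM26, Theorem 1] to every tight polynomial congestion game, with any number of players and strategies. Their basin result excludes replicator dynamics, whose metric degenerates at the boundary. We show that its interior basin is empty. In degree at least two this needs a condition on ties, which cannot be dropped. We also show that the expected extension to arbitrary latency classes is false.

**The Price of Anarchy at Radius $r$ (Theorems 3, 4):** We bound the inefficiency of any pure equilibrium of any polynomial congestion game by the radius of its basin. The bound is exact for affine games, exact for small radii in every degree, and exact up to a factor $e^{o(d)}$ for fixed radius and large degree.

**The Insufficiency of Volume (Theorem 5):** No such bound holds for the volume of the basin. With two strategies per player, an almost worst-case equilibrium can attract a $1-\varepsilon$ fraction of the state space.

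## 2. Background

### Congestion Games

Each of $N$ players has finitely many strategies, which are sets of resources. In a profile $s$, resource $e$ has load $n_e(s)$ and latency $c_e(n_e(s))$. The player costs, the social cost and the potential [Ros73] are
$$C_i(s)=\sum_{e\in s_i}c_e(n_e(s)),\qquad C(s)=\sum_iC_i(s),\qquad \Phi(s)=\sum_e\sum_{t=1}^{n_e(s)}c_e(t).$$
We extend them multilinearly to the set $\Delta$ of mixed profiles. Let $\mathcal G_d$, $d\ge1$, be the class of games with $\mathrm{OPT}=\min C>0$ whose latencies are polynomials of degree at most $d$ with nonnegative coefficients.

Put $g(n)=(n+1)^d-n^{d+1}$, and let $k\ge1$ be the largest integer with $g(k)>0$. Consecutive integers are coprime, so $g(k+1)<0$. Define $\gamma$ and $\rho_d$ by
$$x^{d+1}+\gamma g(x)=\rho_d\qquad(x=k,k+1).\tag{1}$$
Subtracting the two equations gives $\gamma>1$. The PoA of $\mathcal G_d$ is $\rho_d$ [ADG+11]; for example, $\rho_1=5/2$ and $\rho_2=115/12$. A pure Nash equilibrium $y$ is **worst-case** if $C(y)=\rho_d\,\mathrm{OPT}$.

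Given pure profiles $y,y^*$ and $q\in[0,1]^N$, let $f(q)$ be the potential when player $i$ plays $y_i^*$ with probability $q_i$ and $y_i$ otherwise. Thus $\partial_if$ is the expected cost of $y_i^*$ minus that of $y_i$. Write $\varphi(u)=f(u,\dots,u)$. As in [PGLM26], $y$ is a **strict saddle** if $\nabla f(0)=0$ and $\nabla^2f(0)$ has a negative eigenvalue.

Let $F_j(n)=\sum_{t=1}^nt^j$. With independent binomial variables, define the polynomial
$$D_x(r)=\frac{\mathbb E\,F_d\big(\mathrm{Bin}(x,1-r)+\mathrm{Bin}(1,r)\big)-F_d(x)}{r},\qquad D_x(0)=g(x).$$
For small $r\ge0$ there are unique positive weights $\theta_k(r),\theta_{k+1}(r)$ with sum one and $\sum_x\theta_x(r)D_x(r)=0$. Set $\kappa_d=-2\sum_x\theta_x(0)D_x'(0)$. For example, $\kappa_1=2$.

### Learning Dynamics

A **descent dynamic** assigns to each interior point of $\Delta$ a trajectory, in discrete or continuous time, along which $\Phi$ does not increase. One example is replicator dynamics,
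$$\dot p_{is}=p_{is}\big(C_i(p)-C_i(s,p_{-i})\big).$$
Another is multiplicative weights (MWU), $p^+_{is}\propto p_{is}e^{-\eta C_i(s,p_{-i})}$. We always take $0<\eta\le1/\Lambda$, where $\Lambda$ bounds the spectral norm of $\nabla^2\Phi$ on $\Delta$.

Let $Z$ be the set of profiles at which each player is indifferent among the strategies in its support. It contains all Nash equilibria. We call $\Phi$ a **strict Lyapunov function** for a continuous semiflow on $\Delta$ if it is nonincreasing on all orbits and constant only on orbits in $Z$.

## 3. The Instability of Every Worst-Case Equilibrium

Call a resource **idle** if its latency is not identically zero and nobody uses it at $y$.

**Theorem 1 (Universal Instability).** *Let $y$ be a worst-case equilibrium of any game in $\mathcal G_d$, and let $y^*$ be any optimal pure profile.*

1. *The equilibrium $y$ is a strict saddle, with $\varphi''(0)=-\kappa_d\mathrm{OPT}\le-\mathrm{OPT}$. Moreover, $\varphi(u)<\varphi(0)$ for all $u\in(0,1)$.*
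2. *Let $M$ be a smooth field of positive definite matrices on a neighborhood of $\Delta$ in its affine hull. Under $\dot p=-M(p)\nabla\Phi(p)$, the basin of $y$ has measure zero.*
3. *For every continuous semiflow with strict Lyapunov function $\Phi$, the point $y$ is not Lyapunov stable.*
4. *Suppose that $d=1$, or that no best response to $y$ contains an idle resource. Then no interior trajectory of replicator dynamics or MWU converges to $y$.*

The condition in part 4 holds in every degree when players have two strategies, as in [PGLM26]. Indeed, the proof shows that $y_i^*$ contains no idle resource, and that a player with $y_i=y_i^*$ has cost zero at $y$.

The proof (Appendix A) first classifies the resources of a tight game. This yields a smoothness inequality with the potential in place of the social cost. For affine tight games it implies
$$\sum_iC_i(y_i^*,p_{-i})-C(p)\le\Phi(y)-\Phi(p)\qquad(p\in\Delta).$$
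So as long as the potential is at least $\Phi(y)$, replicator dynamics cannot reduce the probability of the optimal profile.

**Theorem 2 (Limits of Universality).**

1. *Some game in $\mathcal G_2$ has a worst-case equilibrium that is the limit of an interior replicator trajectory.*
2. *Games with positive nondecreasing latencies satisfying $\sup_nc(n)\le2c(1)$ are $(2,0)$-smooth, so their PoA is at most 2. This class contains two games with an equilibrium of cost $2\,\mathrm{OPT}$ at which the smoothness inequality binds. In the first, $\nabla^2f(0)=0$. In the second, the equilibrium is Lyapunov stable under replicator dynamics.*

## 4. The Price of Anarchy at a Given Radius of Attraction

**Definition (Radius of Attraction).** Let $r\in(0,1]$. Under a given dynamic, a pure equilibrium $y$ has **radius at least $r$** if it attracts every interior $p$ with $p_i(y_i)>1-r$ for all $i$. Let $\mathrm{PoA}_d(r)$ be the supremum of $C(y)/\mathrm{OPT}$ over games in $\mathcal G_d$ and pure equilibria of radius at least $r$ under replicator dynamics.

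By Theorem 1, a worst-case equilibrium has no positive radius under any descent dynamic. The next two theorems, proved in Appendix B, make this quantitative.

### 4.1 Affine Games

**Theorem 3 (From Anarchy to Stability).** *Let $r_0=(5-\sqrt3)/6\approx0.545$ and $r_1=(3-\sqrt3)/2\approx0.634$. Then*
$$\mathrm{PoA}_1(r)=\begin{cases}\dfrac{5-3r}{2},&0<r\le r_0,\\[2mm] 1+\dfrac{2(1-r)}{r+\sqrt3\,(1-r)},&r_0\le r\le r_1,\\[3mm] 1+\dfrac1{\sqrt3},&r_1\le r\le1.\end{cases}$$
*The upper bound holds for every descent dynamic. The lower bound uses strict equilibria and two strategies per player.*

For example, suppose that learning returns to $y$ whenever each player gives $y_i$ more than half of its weight. Then $C(y)\le\frac74\mathrm{OPT}$, and $7/4$ is optimal.

### 4.2 Polynomial Games

**Theorem 4 (Higher Degrees).**

1. *For every $d$ and all sufficiently small $r>0$,*
$$\mathrm{PoA}_d(r)=\theta_k(r)k^{d+1}+\theta_{k+1}(r)(k+1)^{d+1}=\rho_d-\tfrac12\gamma\kappa_d\,r+O_d(r^2).$$
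2. *For every fixed $r\in(0,1)$, as $d\to\infty$,*
$$\mathrm{PoA}_d(r)=\left(\frac{(1+o(1))\,d}{\ln\frac1{1-r}}\right)^{d/2}.$$

*Both upper bounds hold for every descent dynamic.*

By part 1, an equilibrium of cost at least $(\rho_d-\varepsilon)\mathrm{OPT}$ has radius at most $(2/(\gamma\kappa_d)+o(1))\varepsilon$, whatever the size of the game. The constant is optimal. For comparison with part 2, $\rho_d=((1+o(1))\,d/\ln d)^d$.

### 4.3 The Insufficiency of Volume

**Theorem 5 (Large Basins of Bad Equilibria).** *For every $d$ and $\varepsilon\in(0,1)$, some game in $\mathcal G_d$ with two strategies per player has a strict equilibrium of cost at least $(\rho_d-\varepsilon)\mathrm{OPT}$ whose replicator basin has normalized volume at least $1-\varepsilon$.*

Hence weighting equilibria by basin volume, as the Average PoA [PP16] does, leaves the worst case over $\mathcal G_d$ equal to $\rho_d$.

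## 5. Related Work

### 5.1 The Fragility of Worst-Case Equilibria

The closest work is [PGLM26], from which we take the question and the notion of strict saddle. For the three-player affine example, their Theorem 2 already gives an empty interior basin, because that equilibrium maximizes the potential. Seaton and Brown [SB23] and Hill, Collins and Brown [HCB26] bound inefficiency by a stability margin, essentially $\varphi'(0)/C(y)$. The identity $\nabla f(0)=0$ in Theorem 1 is [HCB26, Theorem 3.2]. Margin bounds do not yield our radius bounds: the games we build for $r=1$ have margin tending to zero.

### 5.2 Efficiency Bounds and Learning

The constants $5/2$ and $\rho_d$ are due to [CK05a, AAE05, ADG+11], and the smoothness framework to [Rou15]. Lemma 1 below is the inequality of [ADG+11], with its equality cases and a uniform slack added. It uses their reduction to unit optimal load. The Price of Stability $1+1/\sqrt3$ is due to [CK05b, CFK+11]. The last piece of Theorem 3 uses their method of combining potential and equilibrium inequalities, and their extremal load ratio $2+\sqrt3$. The affine case of (3) is close to the inequality behind the bound $\Phi(y)\le2\min\Phi$ of [CFGS11].

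Instability of mixed equilibria under multiplicative updates goes back to [KPT09]. Pairing relative entropy with the potential is standard; see [PP16]. Our radius is a dynamical analogue of $p$-dominance [MRS95]. The ordering in Lemma 2 resembles divide-and-conquer contracting [Seg03].

## 6. Conclusion

1. **Instability** holds for all tight polynomial congestion games, but does not follow from tight smoothness alone.
2. **The radius** of a basin controls inefficiency, while its volume does not.

The exact value of $\mathrm{PoA}_d(r)$ for fixed $d\ge2$ and intermediate $r$ remains open.

## Appendix A. Proofs of Claims in Section 3

### A.1 Resource Types

Split each resource into monomials and discard those equal to zero, keeping the labels of the strategies. Each latency is now $w_en^j$ with $w_e>0$ and $j\le d$.

Fix $y,y^*$. A resource has **type** $\tau=(j,x,b,m)$ if it has degree $j$, load $x$ at $y$, load $b$ at $y^*$, and $m$ players who use it in both. It contributes $w_e\psi_\tau(u)$ to $\varphi(u)$, where
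$$\psi_\tau(u)=\mathbb E\,F_j\big(m+\mathrm{Bin}(x-m,1-u)+\mathrm{Bin}(b-m,u)\big).$$
In particular $\psi_\tau'(0)=(b-m)(x+1)^j-(x-m)x^j$. Define
$$S_\tau=\rho_db^{j+1}-x^{j+1}-\gamma\psi_\tau'(0).$$
Summing over resources gives
$$\sum_ew_eS_{\tau(e)}=\rho_dC(y^*)-C(y)-\gamma\varphi'(0).\tag{2}$$
Call $(d,k,1,0)$ and $(d,k+1,1,0)$ **extremal**. By (1), $S_\tau=0$ for these two types.

**Lemma 1 (Uniform Slack).** *There is $\epsilon_d>0$ such that $S_\tau\ge\epsilon_d(x+b)^{j+1}$ for every non-extremal type.*

*Proof.* Let $P_j(t)=\rho_d+(\gamma-1)t^{j+1}-\gamma(t+1)^j$. The ratio $t^d/(t+1)^{d-1}$ increases strictly from $0$ to $\infty$, so $P_d$ first strictly decreases and then strictly increases on $[0,\infty)$. It vanishes at $k$ and $k+1$, and is therefore positive at all other nonnegative integers. In particular $P_j(0)=\rho_d-\gamma>0$.

Let $j<d$, let $n\ge1$ be an integer, and put $v=\gamma(n+1)^j-(\gamma-1)n^{j+1}$. If $v>0$, then
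$$v<(n+1)^{d-j}v\le\gamma(n+1)^d-(\gamma-1)n^{d+1}\le\rho_d.$$
Hence $P_j(n)>0$, whatever the sign of $v$. Also $P_j(n)/(n+2)^{j+1}\to\gamma-1$. So this ratio has a positive lower bound over all $(j,n)$ other than $(d,k)$ and $(d,k+1)$.

Now expand
$$S_\tau=\rho_db^{j+1}+(\gamma-1)x^{j+1}-\gamma b(x+1)^j+\gamma m\big((x+1)^j-x^j\big).$$
If $b=0$, this is $(\gamma-1)x^{j+1}$. If $b\ge1$, let $n=\lfloor x/b\rfloor$. Then $x/b\ge n$ and $(x+1)/b\le n+1$, so $S_\tau\ge b^{j+1}P_j(n)$. Since $x+b\le b(n+2)$, only the case $j=d$, $n\in\{k,k+1\}$ remains.

If $b\ge2$, the gaps $x/b-n$ and $n+1-(x+1)/b$ sum to at least $1/2$. One of them is at least $1/4$, so $S_\tau\ge(\gamma-1)4^{-d-1}b^{d+1}$. If $b=1$, a non-extremal type has $m=1$, so $S_\tau\ge\gamma$. ∎

### A.2 Proof of Theorem 1

*Step 1: The Structure of a Tight Game.* Since $y$ is an equilibrium, $\partial_if(0)\ge0$ for all $i$, and so $\varphi'(0)\ge0$. The right side of (2) is then nonpositive and the left side is nonnegative. Hence $\nabla f(0)=0$, and each resource is either extremal or has $x=b=0$. The latter are the idle resources.

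Let $E^*$ be the set of extremal resources and $x_e=n_e(y)$. We have
$$\sum_{E^*}w_e=\mathrm{OPT},\qquad\sum_{E^*}w_eg(x_e)=\varphi'(0)=0.$$
Thus the resources with $x_e=x$ have total weight $\theta_x(0)\mathrm{OPT}$. It follows that $\varphi''(0)=-\kappa_d\mathrm{OPT}$.

*Step 2: Smoothness with Respect to the Potential.* For integers $n\ge1$, the quantity
$$v(n)=\frac{g(n-1)-g(n)}{n^d}=1-\Big(1+\frac1n\Big)^d+\sum_{j=0}^d\Big(1-\frac1n\Big)^j$$
is increasing. Put $\nu=v(k+1)>0$; for $d=1$ this gives $\nu=1$. The increment of $g+\nu F_d$ from $n-1$ to $n$ is $n^d(\nu-v(n))$. So $g+\nu F_d$ attains its maximum over the nonnegative integers at both $k$ and $k+1$.

Let $R(p)=\sum_iC_i(y_i^*,p_{-i})-C(p)$, and let $\Phi_{\rm idle}$ be the part of $\Phi$ due to idle resources. Consider a pure profile $s$ with loads $n_e$. Each $e\in E^*$ belongs to exactly one $y_i^*$. It contributes at most $w_e(n_e+1)^d$ to $C_i(y_i^*,s_{-i})$, and at most $w_e((n_e+1)^d-1)$ if $s_i=y_i^*$. Idle resources contribute at least $\Phi_{\rm idle}(s)$ to $C(s)$. Therefore
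$$R(s)\le\sum_{E^*}w_eg(n_e)-\Phi_{\rm idle}(s)-\sum_{i:\,s_i=y_i^*}C_i(y^*).$$
Add $\nu\Phi(s)$ to both sides and use
$$\sum_{E^*}w_e(g+\nu F_d)(n_e)\le\sum_{E^*}w_e(g+\nu F_d)(x_e)=\nu\Phi(y).$$
Taking expectations, we obtain for all $p\in\Delta$
$$R(p)+\nu\big(\Phi(p)-\Phi(y)\big)\le(\nu-1)\Phi_{\rm idle}(p)-\sum_ip_i(y_i^*)\,C_i(y^*).\tag{3}$$

*Step 3: The Strict Saddle.* On the segment from $y$ to $y^*$ we have $\Phi_{\rm idle}=0$, $p_i(y_i^*)\ge u$ and $R=(1-u)\varphi'(u)$. So (3) gives
$$(1-u)\varphi'(u)+\nu\big(\varphi(u)-\varphi(0)\big)\le-u\,\mathrm{OPT}.$$
Dividing by $u$ and letting $u\to0$ yields $\varphi''(0)\le-\mathrm{OPT}$. The same inequality shows that $(1-u)^{-\nu}(\varphi(u)-\varphi(0))$ strictly decreases on $[0,1)$. This proves part 1.

*Step 4: Nondegenerate Metrics.* If the gradient of $\Phi$ in the affine hull is nonzero at $y$, then $y$ is not a rest point and its basin is empty. Otherwise the Jacobian at $y$ is $-M(y)\nabla^2\Phi(y)$. By Step 3 and Sylvester's law of inertia, it has a positive eigenvalue.

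By the center-stable manifold theorem [Shu87, Theorem III.7], all points whose forward orbits under the time-one map stay sufficiently near $y$ lie in an embedded disc of positive codimension. The basin is contained in countably many preimages of this disc under local diffeomorphisms. This proves part 2.

*Step 5: Instability.* The set $Z$ is the union of the critical sets of $\Phi$ on the relative interiors of the faces of $\Delta$. A polynomial on an affine space has finitely many critical values, so $\Phi(Z)$ is finite. Choose $\delta>0$ such that $\Phi(Z)$ misses $(\Phi(y)-\delta,\Phi(y))$.

By Step 3, there are points arbitrarily near $y$ with potential below $\Phi(y)$. The $\omega$-limit set of such a point is nonempty and forward invariant, and $\Phi$ is constant on it. It therefore lies in $Z$, and so in $\{\Phi\le\Phi(y)-\delta\}$. Thus the orbit leaves the fixed neighborhood $\{\Phi>\Phi(y)-\delta/2\}$ of $y$. This proves part 3.

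*Step 6: Empty Basins.* Suppose that an interior trajectory converges to $y$. Since $y\ne y^*$, the function $V(p)=-\sum_i\ln p_i(y_i^*)$ tends to $+\infty$ along it.

We claim that $|\nu-1|\Phi_{\rm idle}$ has a finite integral, or sum, along the trajectory. For $d=1$ it vanishes. Otherwise, a strategy $s$ containing an idle resource is strictly worse than $y_i$ at $y$. Under either dynamic, $\ln(p_{is}/p_i(y_i))$ then eventually decreases at a rate bounded away from zero. Hence $\Phi_{\rm idle}$ decays exponentially, which proves the claim.

Under replicator dynamics, $\dot V=R(p)$, and $\Phi(p)\ge\Phi(y)$ throughout. By (3) and the claim, $V$ is bounded above, a contradiction.

For MWU, let $\mathrm{KL}$ denote relative entropy summed over players. The update rule gives
$$V(p^+)-V(p)=\eta R(p)+\mathrm{KL}(p\|p^+),$$
$$\eta\langle\nabla\Phi(p),p^+-p\rangle=-\mathrm{KL}(p\|p^+)-\mathrm{KL}(p^+\|p).$$
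Pinsker's inequality gives $\mathrm{KL}(p^+\|p)\ge\frac12\|p^+-p\|_2^2$. With Taylor's theorem and $\eta\Lambda\le1$, it follows that
$$\Phi(p^+)\le\Phi(p)-\mathrm{KL}(p\|p^+)/\eta.$$
So MWU is a descent dynamic, and the terms $\mathrm{KL}(p\|p^+)$ are summable. Again (3) bounds $V$ from above, a contradiction. ∎

### A.3 Proof of Theorem 2

*Step 1: A Quadratic Game with Ties.* Take four players, indexed modulo 4. Resources $\alpha_i$, $\beta_i$ and $h$ have latencies $11n^2$, $n^2$ and $(26+n)/3$. The strategies are
$$y_i^*=\{\alpha_i,\beta_i\},\quad y_i=\{\alpha_{i-1},\alpha_{i-2},\beta_{i-1},\beta_{i-2},\beta_{i-3}\},\quad\hat y_i=(y_i\setminus\{\beta_{i-1}\})\cup\{h\}.$$
All three cost $115$ against $y_{-i}$, and $C_i(y^*)=12$. So $y$ is worst-case.

By cyclic symmetry, the profiles in which everybody plays $y^*,\hat y,y$ with probabilities $q,u,1-q-u$ form an invariant set. At $q=0$ these strategies cost $115-7u$, $115-9u$ and $115-10u$. With $U=u/(1-q-u)$, it follows that
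$$\tfrac{d}{dt}\ln U=-u+O(q),\qquad\tfrac{d}{dt}\ln(q/u)=-2u+O(q),$$
with absolute constants. For small $\delta$, the region $0<q\le\delta u$ is therefore forward invariant, and $\frac d{dt}\ln U\le-u/2$ on it. A positive limit of $U$ would keep $u$ bounded away from zero, which is impossible. So $u,q\to0$.

*Step 2: Bounded Latencies.* In this class, $C_i(s_i^*,s_{-i})\le2\sum_{e\in s_i^*}c_e(1)\le2C_i(s^*)$. Summing over $i$ gives $(2,0)$-smoothness.

Take $N\ge3$ players with strategies $y_i,y_i^*$. For each ordered pair $i\ne j$, put a resource of latency $\min(n,2)$ in $y_i$ and $y_j^*$. Put one more resource in every $y_i$, with latency $(N-1)/2$ for $n<N$ and $N-1$ for $n\ge N$. Then
$$C_i(y)=C_i(y_i^*,y_{-i})=2(N-1),\qquad C_i(y^*)=N-1.$$
So $y$ is an equilibrium, $y^*$ is optimal, and smoothness binds.

After player $i$ alone switches, player $j$ pays $N+(N-1)/2$ for $y_j$ and $2N-3$ for $y_j^*$. Thus $\partial_i\partial_jf(0)=(N-5)/2$ for $i\ne j$, and the diagonal entries vanish by multilinearity. For $N=5$ the Hessian is zero. For $N=6$,
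$$\partial_jf(q)=\sum_{i\ne j}q_i\big(\tfrac12+O(\|q\|)\big)\ge0$$
on all small cubes $[0,\delta]^6$. These cubes are forward invariant under $\dot q_j=-q_j(1-q_j)\partial_jf$, which gives Lyapunov stability. ∎

## Appendix B. Proofs of Claims in Section 4

### B.1 From Basins to Potentials and Back

Suppose that $y$ has radius at least $r$ under a descent dynamic. Every point attracted to $y$ has potential at least $\Phi(y)$. By continuity, for any $y^*$,
$$\varphi(u)\ge\varphi(0)\qquad(0\le u\le r).\tag{4}$$
Our upper bounds use only (4), with $y^*$ optimal. The lower bounds use the next lemma, which makes players learn one after another. Write $\operatorname{logit}q=\ln\frac q{1-q}$.

**Lemma 2 (Separation of Time Scales).** *Let $r\in(0,1)$. Suppose that a game in $\mathcal G_d$ has players $1,\dots,L$ with two strategies $y_l,y_l^*$ each, and that*
$$\partial_lf(q)\ge0\quad\text{whenever }q\in[0,r]^L\text{ and }q_1=\dots=q_{l-1}=0.\tag{5}$$
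*Then $\mathrm{PoA}_d(r)\ge C(y)/C(y^*)$.*

*Proof.* Add to each $y_l^*$ a private resource of constant latency $\varepsilon$, and let $f$ refer to the new game. By compactness there is $\delta\in(0,1-r)$ such that $\partial_lf\ge\varepsilon/2$ whenever $q\in[0,r+\delta]^L$ and $q_1,\dots,q_{l-1}\le\delta$. Let $K$ bound all $|\partial_lf|$ on $[0,1]^L$.

Replace player $l$ by a class of $n_l$ clones. For each choice of one clone per class, create a copy of the resources with latencies divided by $\prod_ln_l$. A clone chooses either $y_l$ in all its copies or $y_l^*$ in all its copies. The costs $C(y)$ and $C(y^*)$ are unchanged by cloning, and $y$ is a strict equilibrium. Let $\bar q$ be the vector of class averages. By multilinearity, each clone in class $l$ satisfies
$$\tfrac d{dt}\operatorname{logit}q=-\partial_lf(\bar q)/n_l.$$
Set $T_0=0$, and choose $n_l$ and $T_l$ successively so that
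$$\frac{KT_{l-1}}{n_l}<\operatorname{logit}(r+\delta)-\operatorname{logit}r,\qquad T_l=T_{l-1}+\frac{2n_l}{\varepsilon}\big(\operatorname{logit}(r+\delta)-\operatorname{logit}\delta\big).$$

Start with all coordinates in $(0,r)$, and let $t^*$ be the first time that some coordinate equals $r+\delta$. Up to and including time $t^*$, induction on $l$ gives three facts:

- Until $T_{l-1}$, class $l$ stays strictly below $r+\delta$, by the choice of $n_l$.
- After $T_{l-1}$, earlier classes are at most $\delta$, so the logits of class $l$ fall at rate at least $\varepsilon/(2n_l)$.
- After $T_l$, class $l$ is at most $\delta$.

So no coordinate reaches $r+\delta$, and $t^*=\infty$. All logits tend to $-\infty$, and $y$ has radius at least $r$. Finally, $\mathrm{OPT}$ is at most the original $C(y^*)$ plus $L\varepsilon$. Let $\varepsilon\to0$. ∎

### B.2 Proof of Theorem 3

Put $z=2+\sqrt3$, so that $(z-1)^2=2z$. Define
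$$\alpha(x,b)=b(x+1)-x^2,\qquad\beta(x,b)=\tfrac12\big((x-b)^2-x-b\big).$$
The load of a resource has mean $x+(b-x)u$ and variance $(x+b-2m)u(1-u)$. So a linear resource has
$$\psi_\tau(u)-\psi_\tau(0)=(\alpha-m)u+(\beta+m)u^2.$$
A constant resource has $\psi_\tau(u)-\psi_\tau(0)=(b-x)u$.

*Step 1: Reduction of the Upper Bound.* By monotonicity in $r$, assume $r\le r_1$. Let $a=3/2$ if $r\le r_0$, and $a=2/(r+\sqrt3(1-r))$ otherwise. Put $c=ar$. The claimed value is $\rho=1+a-c$. The point $(a,c)$ lies on the polygonal path through
$$\big(\tfrac32,0\big),\qquad\big(\tfrac32,\tfrac{5-\sqrt3}4\big),\qquad\big(1+\tfrac1{\sqrt3},1\big).$$
Step 2 shows that, for all integers $x,b\ge0$,
$$T(x,b):=\rho b^2-x^2-a\,\alpha(x,b)-c\,\beta(x,b)\ge0.$$
Since $a\ge c$, it follows that $x^2+a(\alpha-m)+c(\beta+m)\le\rho b^2$. Since $1\le a\le\rho$, we also have $x+a(b-x)\le\rho b$. Summing over resources,
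$$C(y)+\frac ar\big(\varphi(r)-\varphi(0)\big)\le\rho\,\mathrm{OPT}.$$
Now (4) gives the upper bound.

*Step 2: The Integer Inequality.* As $T$ is affine in $(a,c)$, it suffices to check the three vertices. The first is Lemma 1 for $d=1$.

At the other two, $c+\sqrt3(a-c)=2$. With $\sigma=a-1-c/2$, expansion gives
$$T=\sigma(x-zb)^2+\tfrac c2x-(1+\sigma)b.$$
The two values of $\sigma$ are $(\sqrt3-1)/8$ and $1/\sqrt3-1/2$. Both lie in $[0.077,0.092]$, and both values of $c$ lie in $[0.816,1]$.

- For $b=0$, clearly $T\ge0$.
- For $b=1$, $T$ equals $\sigma(x-1)(x-2)$ and $\sigma x(x-1)$ respectively.
- For $b\ge2$, put $t=x-zb$. Then
$$T=\sigma t^2+\tfrac c2t+\big(\tfrac{cz}2-1-\sigma\big)b\ge-\frac{c^2}{16\sigma}+0.42\,b\ge-0.82+0.84>0.$$

*Step 3: A Family of Games.* Take finitely many pairs $(x,b)$ with weights $w_{xb}>0$, including $(1,1)$. Put $A=\sum w_{xb}\alpha(x,b)$ and $B=\sum w_{xb}\beta(x,b)$. Take $L\ge\max(x+b)$ players.

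For each pair $(x,b)$, spread its weight equally over linear resources indexed by disjoint player sets $X,Y$ of sizes $x,b$. Such a resource belongs to $y_l$ for $l\in X$ and to $y_l^*$ for $l\in Y$. Then $C(y)=\sum w_{xb}x^2$ and $C(y^*)=\sum w_{xb}b^2$. The function $f$ is symmetric, multilinear and of degree at most two, so
$$f(q)-f(0)=\binom L2^{-1}\sum_{l<l'}\Big(\frac A2(q_l+q_{l'})+Bq_lq_{l'}\Big).$$

Suppose that $0\le A\le w_{11}$ and $A+rB=0$. A unit-weight resource in $y_l^*$ and $y_{l'}$ contributes $1+2q_l-q_{l'}-q_lq_{l'}$ to $f$. For each $l<l'$, move weight $\frac A6\binom L2^{-1}$ to this resource from the one in $y_{l'}^*$ and $y_l$, which has weight $\frac{w_{11}}2\binom L2^{-1}$. Both social costs are unchanged, and now
$$f(q)-f(0)=\binom L2^{-1}\sum_{l<l'}q_l\,(A+Bq_{l'}).$$
Since $A+Bu\ge0$ on $[0,r]$, condition (5) holds.

*Step 4: The Weights.* The contributions to $(A,B,C(y),C(y^*))$ are as follows.

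| Pair | Weight | Contribution |
|---|---|---|
| $(1,1)$ | $1$ | $(1,-1,1,1)$ |
| $(2,1)$ | $1$ | $(-1,-1,4,1)$ |
| $(0,1)$ | $1$ | $(1,0,0,1)$ |
| $(\lfloor zn\rfloor,n)$ | $n^{-2}$ | tends to $(-z(z-1),z,z^2,1)$ as $n\to\infty$ |

For $r\le r_0$, take $w_{11}=1+r$ and $w_{21}=1-r$. Then $A=2r$ and $B=-2$, so Lemma 2 gives the ratio $(5-3r)/2$.

For $r_0\le r\le r_1$, use the last row and choose $w_{11}$ so that $A+rB=0$. Then
$$w_{11}\to W=\frac{z(z-1-r)}{1-r},\qquad A\to\frac{rz(z-2)}{1-r}\in(0,W).$$
So Step 3 and Lemma 2 apply for large $n$. The ratio tends to
$$\frac{W+z^2}{W+1}=1+\frac{2(1-r)}{r+\sqrt3(1-r)}.$$

For $r\ge r_1$, use the last row and choose $w_{11},w_{01}$ so that $A=B=0$. Then $w_{11}\to z$ and $w_{01}\to2z-1$, and the ratio tends to $(z+z^2)/(3z)=1+1/\sqrt3$. Here $f$ is constant. An arbitrarily small private cost on each $y_l^*$ makes $y_l$ strictly dominant, so $y$ has radius 1. ∎

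### B.3 Proof of Theorem 4, Part 1

For small $r$, define $\gamma(r)$ and $\rho(r)$ by $x^{d+1}+\gamma(r)D_x(r)=\rho(r)$ for $x=k,k+1$. These functions are smooth, and equal $\gamma$ and $\rho_d$ at $r=0$. Averaging the equations with weights $\theta_x(r)$ gives $\rho(r)=\sum_x\theta_x(r)x^{d+1}$. Averaging with weights $\theta_x(0)$ gives $\rho(r)=\rho_d-\frac12\gamma\kappa_dr+O(r^2)$.

*Step 1: The Upper Bound.* We have $|\psi_\tau'(0)|\le(x+b)^{j+1}$. Also, $\psi_\tau''$ is a signed sum of at most $(x+b)^2$ expected second differences of $F_j$, each at most $j(x+b)^{j-1}$. Hence $|\psi_\tau''|\le d(x+b)^{j+1}$. It follows that
$$\rho(r)b^{j+1}-x^{j+1}-\gamma(r)\frac{\psi_\tau(r)-\psi_\tau(0)}r$$
differs from $S_\tau$ by at most $O_d(r)(x+b)^{j+1}$, uniformly in $\tau$. By Lemma 1, for small $r$ it is nonnegative for all non-extremal types. It is zero for extremal types. Summing and using (4) gives $C(y)\le\rho(r)\mathrm{OPT}$.

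*Step 2: The Construction.* Take $L=k+2$ players and a probability vector $t\in\mathbb R^L$. For each player $l$, each $x\in\{k,k+1\}$ and each set $X$ of $x$ other players, create a resource with latency
$$\theta_x(r)\,t_l\,n^d\Big/\binom{L-1}x.$$
It belongs to $y_l^*$ and to $y_i$ for $i\in X$. Then $C(y^*)=1$ and $C(y)=\rho(r)$.

Let $\Gamma_l(r,t)$ be $\partial_lf$ at the point where earlier coordinates are $0$ and later coordinates are $r$. It is linear in $t$ and continuous in $r$. Telescoping gives
$$r\sum_l\Gamma_l=\varphi(r)-\varphi(0)=r\sum_x\theta_x(r)D_x(r)=0.$$
At $r=0$ we have $\sum_x\theta_x(0)(x+1)^d=\sum_x\theta_x(0)x^{d+1}=\rho_d$, so
$$\Gamma_l(0,t)=\rho_d\Big(t_l-\frac{1-t_l}{L-1}\Big).$$
This is an affine bijection from $\{\sum t_l=1\}$ to $\{\sum\Gamma_l=0\}$, and it vanishes at the uniform vector. So for small $r$ there is $t(r)$, tending to the uniform vector, with $\Gamma(r,t(r))=0$.

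*Step 3: Verification.* For $r=0$ and uniform $t$, the profile $y$ is a worst-case equilibrium and $f$ is symmetric. By Theorem 1, $\partial_l\partial_{l'}f(0)=-\kappa_d/(L(L-1))<0$ for $l\ne l'$. By continuity, for small $r$ and $t=t(r)$ these mixed derivatives are negative on $[0,r]^L$. Hence $\partial_lf\ge\Gamma_l=0$ on the set in (5), and Lemma 2 applies. ∎

### B.4 Proof of Theorem 4, Part 2

Put $\lambda=-\ln(1-r)$ and fix $\varepsilon\in(0,1)$.

*Step 1: Power Sums.* For $j\ge1$ and positive integers $n,x$, we claim that
$$\frac{F_j(n)}{F_j(x)}\le\begin{cases}(n/x)^j,&n\le x,\\(n/x)^{j+1},&n\ge x.\end{cases}\tag{6}$$
The sequence $G(n)=F_j(n)/n^j=\sum_{i=0}^{n-1}(1-i/n)^j$ is nondecreasing, which gives the first case. For the second, apply convexity of $t^j$ to
$$\frac i{n+1}=\frac i{n+1}\cdot\frac{i-1}n+\frac{n+1-i}{n+1}\cdot\frac in$$
and sum over $1\le i\le n+1$. This gives $G(n+1)\le\frac{n+2}{n+1}G(n)\le\frac{n+1}nG(n)$.

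*Step 2: Heavy Resources.* Let $K=(1+\varepsilon)\sqrt{d/\lambda}$, and call a resource **heavy** if $x\ge Kb$. We claim that for large $d$, all heavy types satisfy
$$\psi_\tau(r)\le e^{-r/2}F_j(x).\tag{7}$$
If $b=0$, convexity of $F_j$ gives $\psi_\tau(r)\le(1-r)F_j(x)$. If $j=0$ and $K\ge2$, then $\psi_\tau(r)=x+r(b-x)\le(1-r/2)x$.

Now let $b,j\ge1$. The load is at most $x+b-Y$, where $Y\sim\mathrm{Bin}(x-m,r)$ counts the departures. By (6),
$$F_j(x+b-Y)/F_j(x)\le\exp\big(((j+1)b-jY)/x\big).$$
The function $\ell(s)=-\ln(1-r+re^{-s})$ is increasing and concave, with $\ell(0)=0$, $\ell'(0)=r$ and $\ell(\infty)=\lambda$. In particular, $x\,\ell(j/x)$ is nondecreasing in $x$. Since $x\ge K$ and $x-m\ge(1-1/K)x$,
$$\ln\frac{\psi_\tau(r)}{F_j(x)}\le\frac{(j+1)b}x-(x-m)\,\ell(j/x)\le\frac{j+1}K-(K-1)\,\ell(j/K).$$
The last expression is convex in $j\in[1,d]$, so it is largest at an endpoint. At $j=1$ it tends to $-r$ as $d\to\infty$. At $j=d$ it equals $K\lambda((1+\varepsilon)^{-2}-1+o(1))$, which tends to $-\infty$. This proves (7).

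*Step 3: The Upper Bound.* For a resource that is not heavy, both $\psi_\tau(r)$ and $x^{j+1}$ are at most $(x+b)^{j+1}\le(K+1)^{d+1}b^{j+1}$. So (4) and (7) give
$$(1-e^{-r/2})\sum_{\rm heavy}w_eF_j(x)\le(K+1)^{d+1}\mathrm{OPT}.$$
Since $x^{j+1}\le(d+1)F_j(x)$,
$$C(y)\le\Big(1+\frac{d+1}{1-e^{-r/2}}\Big)(K+1)^{d+1}\mathrm{OPT}.$$

*Step 4: The Lower Bound.* Let $x=\lfloor(1-\varepsilon)\sqrt{d/\lambda}\rfloor$ and $L=x+1$. For $1\le l\le L$, resource $e_l$ belongs to $y_l^*$ and to every $y_i$ with $i\ne l$. Its latency is $t_ln^d$, where
$$T_l=(L-l+1)(1-r)^{l-1},\qquad t_l=T_l-T_{l+1}>0.$$
Then $C(y)/C(y^*)=x^{d+1}$, $\sum_lt_l=L$, and $t_l-\frac r{1-r}T_{l+1}=(1-r)^{l-1}$.

Take $q$ as in (5), and put $\pi=\prod_{i>l}(1-q_i)\ge(1-r)^{L-l}$. Strategy $y_l^*$ costs at least $t_l\pi(x+1)^d$. If $l$ plays $y_l$, then $e_i$ has load above $x$ only when $i$ is the sole player to deviate. This has probability zero for $i<l$, and at most $\pi r/(1-r)$ for $i>l$. Therefore
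$$\partial_lf\ge\pi(x+1)^d\Big(t_l-\frac r{1-r}T_{l+1}\Big)-Lx^d\ge(1-r)^x(x+1)^d-Lx^d.$$
This is positive for large $d$, because $d\ln(1+1/x)-\lambda x=\Omega(\sqrt d)$ exceeds $\ln L$. Lemma 2 gives $\mathrm{PoA}_d(r)\ge x^{d+1}$.

Take $d$-th roots in Steps 3 and 4, let $d\to\infty$, and then let $\varepsilon\to0$. ∎

### B.5 Proof of Theorem 5

*Step 1: The Game.* Start from the game of Appendix B.3 with $r=0$ and uniform $t$. It has $L$ players, $C(y)=\rho_d$, $C(y^*)=1$ and $\nabla f(0)=0$. We keep $f$ for its potential. Add one resource $h$ of latency $\delta n$ to every $y_l^*$. Add $J$ new players, each choosing between $h$ and a private resource of latency zero.

Extend $y$ by placing the new players on their private resources. It is a strict equilibrium of cost $\rho_d$, and $\mathrm{OPT}\le1+\delta L^2$. Fix $\delta>0$ so that the ratio is at least $\rho_d-\varepsilon$.

Let $u_j$ be the probability that new player $j$ uses $h$, and let $U=\sum_ju_j$. Under replicator dynamics,
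$$\tfrac d{dt}\operatorname{logit}q_l\le-\partial_lf(q)-\delta(1+U),\qquad-\delta(1+L+U)\le\tfrac d{dt}\operatorname{logit}u_j\le-\delta.$$
Choose $\zeta>0$, independent of $J$, with $\partial_lf\ge-\delta/2$ on $[0,\zeta]^L$ for all $l$. Any interior trajectory whose $q$-coordinates enter this cube converges to $y$.

*Step 2: Entering the Cube.* For large $J$, a uniformly random start has the following two properties with probability at least $1-\varepsilon$: every $q_l(0)$ is at most $1-\varepsilon/(2L)$, and at least $J/3$ new players have $u_j(0)\ge1/2$.

Put $I=\delta\int_0^1U\,dt$. Each of those new players has $u_j\ge\frac12e^{-\delta(1+L)-I}$ throughout $[0,1]$. Hence
$$Ie^I\ge\frac{\delta J}6e^{-\delta(1+L)}.$$
So $I\to\infty$ as $J\to\infty$, uniformly over these starts. Finally,
$$\operatorname{logit}q_l(1)\le\operatorname{logit}\Big(1-\frac{\varepsilon}{2L}\Big)+\max_{[0,1]^L}|\partial_lf|-I.$$
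For large $J$ this gives $q(1)\in[0,\zeta]^L$, and the trajectory converges to $y$. ∎
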